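\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\tr}{tr}

\title{NP-Hardness of Learning Nearly Round Confidence Ellipsoids\\ and Volume Guarantees on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

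\begin{document}
\maketitle

\begin{abstract}
A confidence ellipsoid for a data set in $\R^d$ is an ellipsoid of small volume that misses at most an $\alpha$ fraction of the data. Gao, Shan, Srinivas and Vijayaraghavan showed how to come within a factor $(4\beta)^{O(\gamma d)}$ of the best ellipsoid of condition number $\beta$, while missing an $O(\alpha/\gamma)$ fraction. Their lower bound needs $\beta$ polynomial in $d$, very little slack in coverage, and the small set expansion conjecture. This leaves a basic question: \emph{is an exponential loss in volume necessary when the best ellipsoid is almost a ball and the slack is large?}

We prove that it is. For all constants $\beta>1$ and $\gamma\in(0,1]$, and every sufficiently small constant $\alpha$, it is NP-hard to find an ellipsoid that misses at most an $\alpha/\gamma$ fraction and is within a factor $\min\{\beta,2\}^{\gamma d/9}$ in volume. Hence an exponent of order $\gamma d$ is optimal for every fixed $\beta>1$.

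The lower bound also holds \emph{on average}: the output is a distribution over ellipsoids, judged by its expected miscoverage and its expected log-volume down to a given resolution $r$. In this model we remove the condition number for $\gamma<1$. A polynomial time algorithm competes with all ellipsoids whose semi-axes are at least $r$, losing a factor that tends to $\sqrt{e^{-1}(1-\gamma)^{-1/\gamma}}$ per dimension. When an observation may be a finite batch of points that must be covered together, achieving any smaller constant is NP-hard.
\end{abstract}

\section{Introduction}

Given points $a_1,\dots,a_n\in\R^d$ and $\alpha\in(0,1)$, the minimum volume estimator of Rousseeuw~\cite{Rou85} is the smallest ellipsoid that contains all but an $\alpha$ fraction of them. It serves both as a robust estimate of location and scatter and as a confidence set for the distribution behind the data. Computing it is NP-hard~\cite{Ber06}, and so is deciding whether its volume is zero~\cite{Kha95}.

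Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSV25b} obtained approximation guarantees by excluding such degenerate solutions. An ellipsoid is \emph{$\beta$-conditioned} if its longest axis is at most $\beta$ times its shortest. Write $\mis(E)$ for the fraction of the data that $E$ misses. Given a benchmark $E^\star$ with $\mis(E^\star)\le\alpha$, call an ellipsoid $\widehat E$ \emph{$(\Gamma,\gamma)$-competitive} with $E^\star$ if
\begin{equation}\label{eq:competitive}
\mis(\widehat E)\le\alpha/\gamma\qquad\text{and}\qquad\vol(\widehat E)\le\Gamma^d\,\vol(E^\star).
\end{equation}
The center and condition number of $\widehat E$ are unrestricted. The randomized algorithm of~\cite{GSSV25b} has miscoverage $O(\alpha/\gamma)$ and volume at most $(4\beta)^{2\gamma(d+1)}\vol(E^\star)$ for every $\beta$-conditioned $E^\star$. In our notation it achieves $\Gamma=(4\beta)^{O(\gamma)}$ for small $\gamma$.

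For constant $\gamma$ this bound is exponential in $d$, even when $\beta=1.01$. Much more is possible at $\beta=1$: for constant $\alpha$ and $\gamma<1$, one can efficiently find an ellipsoid within a factor $\exp(d^{1/2+o(1)})$ of the best ball~\cite{GSSV25a}. The lower bound in~\cite{GSSV25b} does not rule out a similar guarantee for every constant $\beta$. Its instances have $\beta=d^{C}$, it allows the miscoverage to grow by a factor of at most $1.05$, and it assumes the small set expansion (SSE) conjecture.

\begin{tcolorbox}
\textbf{Question} (Nearly round confidence ellipsoids)\textbf{.} Fix $\beta>1$. Can a polynomial time algorithm with miscoverage $\alpha/\gamma$ come within a factor $e^{o(d)}$ of the best $\beta$-conditioned ellipsoid? If not, can the exponent at least decay faster than $\gamma d$ as $\gamma\to0$?
\end{tcolorbox}

\subsection{Our Results}

Our main result answers both parts negatively. Data sets are multisets, and $\alpha$ is rational throughout.

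\begin{theorem}[Hardness for every condition number above one]\label{thm:points}
For every $\beta>1$ and $\gamma\in(0,1]$ there is $\alpha_0>0$ such that the following is NP-hard for every fixed $\alpha\in(0,\alpha_0]$. Given points in $\R^d$, find an ellipsoid $\widehat E$ with
\[
\mis(\widehat E)\le\alpha/\gamma\qquad\text{and}\qquad\vol(\widehat E)\le\min\{\beta,2\}^{\gamma d/9}\cdot\vol(E^\star)
\]
for every $\beta$-conditioned ellipsoid $E^\star$ with $\mis(E^\star)\le\alpha$.
\end{theorem}

\paragraph{Implication: the exponent $\gamma d$ is optimal.} Fix any $\beta>1$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As $\gamma\to0$, the best factor achievable in polynomial time for all $\alpha$ satisfies $\ln\Gamma=\Theta_\beta(\gamma)$. So the tradeoff of~\cite{GSSV25b} can be improved only in the coefficient of $\gamma d$. Moreover, the subexponential guarantee for balls does not extend to any fixed $\beta>1$, whatever constant factor is allowed in the miscoverage.

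\subsubsection{Guarantees on Average}

The bound in Theorem~\ref{thm:points} stops growing at $\beta=2$. Our next result explains why. The reduction applies even to algorithms that randomize over ellipsoids and need to be competitive only in expectation, and for such algorithms the condition number is irrelevant when $\gamma<1$.

Let $\kappa_d$ be the volume of the unit ball. For a \emph{resolution} $r>0$, which is part of the input, define
\[
\ell(E)=\frac1d\ln\frac{\vol(E)}{\kappa_d},\qquad \ell_r(E)=\max\{\ell(E),\ln r\}.
\]

\begin{definition}\label{def:average}
Let $E^\star$ have all semi-axes at least $r$ and $\mis(E^\star)\le\alpha$. An explicitly listed distribution over ellipsoids $\widehat E$ is \emph{$(\Gamma,\gamma)$-competitive on average} with $E^\star$ if
\[
\E[\mis(\widehat E)]\le\alpha/\gamma\qquad\text{and}\qquad\E[\ell_r(\widehat E)]\le\ell(E^\star)+\ln\Gamma .
\]
\end{definition}

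The input is still worst case, and the expectations are only over $\widehat E$. The first condition is marginal coverage, as in conformal prediction. The truncation at $r$ prevents an algorithm from gaining an unbounded amount by occasionally returning a tiny set. For $\Gamma\ge1$, a single ellipsoid satisfying~\eqref{eq:competitive} also satisfies Definition~\ref{def:average}.

Our algorithm allows each observation to be a \emph{batch}, meaning a finite nonempty set of points such as a trajectory. An ellipsoid misses a batch unless it contains all of it. Ordinary data consists of batches of size one.

\begin{theorem}[Algorithm on average]\label{thm:algorithm}
There is a polynomial time algorithm that, given points or batches in $\R^d$ and parameters $\alpha,\gamma,r$, returns a distribution over ellipsoids with the following guarantees.
\begin{enumerate}
\item[(a)] For $\gamma\in(0,1)$, it is $(\Gamma,\gamma)$-competitive on average with every ellipsoid $E^\star$ that has semi-axes at least $r$ and $\mis(E^\star)\le\alpha$, where
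\[
\Gamma=(2\sqrt{ed})^{1/d}\,\Gamma_\gamma,\qquad
\Gamma_\gamma:=\sqrt{e^{-1}(1-\gamma)^{-1/\gamma}}=1+\frac\gamma4+O(\gamma^2).
\]
\item[(b)] For $\gamma=1$, given also $\beta$, the same holds against ellipsoids with semi-axes in $[r,\beta r]$, with $\Gamma=(2\sqrt{ed})^{1/d}(1+o(1))\sqrt{(2/e)\ln\beta}$ as $\beta\to\infty$.
\end{enumerate}
\end{theorem}

For example, doubling the expected miscoverage gives $\Gamma\to2/\sqrt e<1.22$ as $d\to\infty$, however badly conditioned $E^\star$ is. For batches, both constants are the best possible.

\begin{theorem}[Exact threshold on average for batches]\label{thm:batches}
In each of the following cases, for all sufficiently small constants $\alpha$, it is NP-hard on batch inputs to be $(\Gamma,\gamma)$-competitive on average against ellipsoids with semi-axes in $[r,\beta r]$.
\begin{enumerate}
\item[(a)] $\gamma\in(0,1)$ and $\Gamma<\Gamma_\gamma$ are any constants, and $\beta=\beta(\gamma,\Gamma)$ is a large enough constant.
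\item[(b)] $\gamma=1$, $\beta$ is a constant, and $\Gamma=(1-o(1))\sqrt{(2/e)\ln\beta}$ for a suitable $o(1)$ term that vanishes as $\beta\to\infty$.
\end{enumerate}
\end{theorem}

\paragraph{Scope.} The lower bounds concern outputs that are ellipsoids or distributions over ellipsoids, and they need $\alpha$ to be small in terms of the other constants. We do not determine how the loss for a \emph{single} ellipsoid grows with $\beta$. The exact thresholds are proved only for batches. For ordinary points and $\beta\ge2$, our results place the best $\ln\Gamma$ on average between $0.077\gamma$ and $\gamma/4+O(\gamma^2)$ as $d\to\infty$.

\subsection{Technical Overview}

Up to a factor $O(\sqrt d)$ in volume, we may consider only origin-centered ellipsoids $\{x:x^\top Qx\le1\}$ (Lemma~\ref{lem:center}). The goal is then to make $\ln\det Q$ large.

\paragraph{Making outliers worth less.} Let $\mu$ be a distribution on the coordinates. An ellipsoid containing all the points $\sum_i\pm\sqrt{\mu_i/m}\,e_i$ satisfies $\sum_i\mu_iQ_{ii}\le m$. By Hadamard's inequality, the diagonal of $Q$ bounds its determinant. So heavily repeated points impose packing constraints on the entries that control the volume.

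From Label Cover we obtain such constraints with $m\approx1+p(\beta^2-1)$, for any $p$. In the YES case, they allow the value $\beta^2$ on a $p$ fraction of the diagonal and $1$ elsewhere. In the NO case, almost no diagonal entry can exceed $m$. Now add the points $e_i$, so that each entry above $1$ costs one outlier. An outlier increases $\ln\det Q$ by $2\ln\beta$ in the YES case, and by only $O(p)$ in the NO case. For $p$ a suitable multiple of $\gamma$, even $1/\gamma$ times as many outliers leave a deficit of $\Omega(\gamma d)$.

\paragraph{One dual solution for all levels.} The algorithm of~\cite{GSSV25b} solves the dual of the enclosing ellipsoid program again after each round of removals. We use the fact that for \emph{fixed} dual weights, the dual objective is a submodular function of the set of retained observations. This gives a convex relaxation whose solution is an increasing chain of sets $S_s$, $0\le s<1$, sharing one dual solution.

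The corresponding matrices $Q_s$ need not define ellipsoids that cover $S_s$. However, the KKT conditions show that their tail averages $\frac1{1-s}\int_s^1Q_t\,dt$ do. Concavity of $\det^{1/d}$ then reduces the analysis to a one-dimensional variational problem, whose value is $2\ln\Gamma_\gamma$.

\paragraph{Realizing the worst case.} For Theorem~\ref{thm:batches} we compose the packing constraints along a tree of constant depth. Each level carries a free parameter, and together these parameters discretize an arbitrary function $x(s)$. The resulting hardness gap converges to the same functional of $x$ that bounds the rounding loss.

\subsection{Related Work}

\paragraph{Lower bounds.} The SSE-hardness in~\cite{GSSV25b} goes through robust subspace recovery~\cite{HM13}, which is why its ellipsoids are very thin. It gives a larger factor than Theorem~\ref{thm:points} in a different regime. The lower bounds for balls in~\cite{GSSV25a} require the output to be a ball, and their factor $\Gamma$ tends to $1$.

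Our combinatorial starting point, Lemma~\ref{lem:hyper}, is not a new hardness result. It is a weak form of a theorem of Guruswami and Lee on independent sets in hypergraphs with nearly balanced colorings~\cite{GL18}. We include a short proof of the form we need, following the standard long code template~\cite{BGS98}.

\paragraph{Relaxations and rounding.} The dual program we use is the classical D-optimal design problem~\cite{Tod16}. Its use for approximating confidence ellipsoids comes from~\cite{GSSV25b}, and saddle point relaxations of determinant problems appear in~\cite{NS16}. Threshold rounding gives bicriteria guarantees for unbalanced cuts~\cite{HKPS05} and for conformal subgraphs~\cite{GKMV26}. The objectives there are themselves submodular, whereas we must bound the cost of sharing one dual solution along a chain. Another convex surrogate replaces the quantile by an upper tail average~\cite{GT08,Zha26}. The comparison with the optimal volume in~\cite{Zha26} depends on the tails of the data.

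\section{Algorithm and Analysis}\label{sec:algorithm}

Throughout, $d\ge2$ and $\delta_d:=\frac1d\ln(2\sqrt{ed})$. Ellipsoids are full-dimensional. This is no restriction in the lower bounds, since a degenerate ellipsoid lies in full-dimensional ones of arbitrarily small volume. Both the algorithm and the reductions use the following lemma.

\begin{lemma}[Centering]\label{lem:center}
Every ellipsoid $E$ containing the origin lies in an origin-centered ellipsoid $E'$ with $\ell(E')\le\ell(E)+\delta_d$.
\end{lemma}

\begin{proof}
After an invertible linear map, $E$ is a unit ball centered at $\tau e_1$ with $|\tau|\le1$. Its points satisfy $|x_1|\le2$ and $\sum_{i>1}x_i^2\le1$. Hence they lie in
\[
E'=\Big\{x:\frac{x_1^2}{4d}+\Big(1-\frac1d\Big)\sum_{i>1}x_i^2\le1\Big\}.
\]
The volume ratio is $2\sqrt d\,(1+\frac1{d-1})^{(d-1)/2}\le2\sqrt{ed}$.
\end{proof}

\subsection{Relaxation and KKT condition}

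Let the batches be $X_1,\dots,X_n$, and put $X_0=\{re_1,\dots,re_d\}$. Occurrences of a point in different batches are treated as different points. For $S\subseteq[n]$, let $A(S)=X_0\cup\bigcup_{i\in S}X_i$. Let $E(S)$ be the smallest origin-centered ellipsoid containing $A(S)$, and set
\[
V(S):=2d\,\ell(E(S))=\min\{-\ln\det Q:\ Q\succ0,\ a^\top Qa\le1\ \ \forall a\in A(S)\}.
\]
The points of $X_0$ force $Q_{ii}\le r^{-2}$, so Hadamard's inequality gives
\begin{equation}\label{eq:floor}
V(S)\ge2d\ln r .
\end{equation}
For weights $w_a\ge0$, define
\[
M_w(S)=\sum_{a\in A(S)}w_a\,aa^\top,\qquad f_w(S)=\ln\det M_w(S)-\sum_{a\in A(S)}w_a+d,
\]
with $\ln0=-\infty$. For $z\in[0,1]^n$, let $S_s=\{i:z_i\le s\}$. We think of $z_i$ as the extent to which batch $i$ is an outlier. The relaxation is
\begin{equation}\label{eq:relaxation}
\min\Big\{F(z):\ z\in[0,1]^n,\ \sum_iz_i\le\alpha n\Big\},\qquad F(z):=\sup_{w\ge0}\int_0^1f_w(S_s)\,ds .
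\end{equation}

\begin{proposition}\label{prop:convex}
The function $F$ is convex, and $2d\ln r\le F(z)\le\int_0^1V(S_s)\,ds$.
\end{proposition}

\begin{proof}
For the lower bound, take $w=1$ on $X_0$ and $w=0$ elsewhere. For the upper bound, let $Q$ be feasible for $V(S)$. Applying $\ln t\le t-1$ to eigenvalues gives
\[
\ln\det(M_w(S)Q)\le\tr(M_w(S)Q)-d\le\sum_{a\in A(S)}w_a-d .
\]
Hence $f_w(S)\le V(S)$.

Adding $\eps$ to each weight on $X_0$ decreases $f_w$ by at most $\eps d$. So the supremum may be restricted to $w$ that are positive on $X_0$, for which $f_w$ is finite. Write $B_i=\sum_{a\in X_i}w_aaa^\top$. For $i\notin S$,
\[
f_w(S\cup\{i\})-f_w(S)=\ln\det\big(I+B_i^{1/2}M_w(S)^{-1}B_i^{1/2}\big)-\sum_{a\in X_i}w_a .
\]
This is nonincreasing in $S$, so $f_w$ is submodular. The integral in~\eqref{eq:relaxation} is the Lov\'asz extension of $f_w$ at $\mathbf 1-z$, which is convex~\cite{Lov83}. Thus $F$ is a supremum of convex functions.
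\end{proof}

Set $z_a=z_i$ for $a\in X_i$, and $z_a=0$ for $a\in X_0$.

\begin{proposition}[KKT condition]\label{prop:kkt}
For every $z\in[0,1]^n$ there is a step function $s\mapsto Q_s\succ0$ on $[0,1)$, nonincreasing in the semidefinite order, such that
\[
F(z)=-\int_0^1\ln\det Q_s\,ds\qquad\text{and}\qquad\int_{z_a}^1a^\top Q_sa\,ds\le1-z_a\quad\text{for all }a .
\]
\end{proposition}

\begin{proof}
Weights with $z_a=1$ do not affect the objective, so set them to zero. In the other weights the objective is upper semicontinuous. It tends to $-\infty$ as $\|w\|\to\infty$, because the determinant term grows at most logarithmically and the linear term is $-\sum_a(1-z_a)w_a$. So a maximizer $w$ exists.

The maximum is finite, and each set $S_s$ with $s<1$ occurs on an interval of positive length. Hence $Q_s:=M_w(S_s)^{-1}$ exists for all $s<1$. It is nonincreasing because $S_s$ grows with $s$.

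The partial derivative of the objective in $w_a$ is $\int_{z_a}^1(a^\top Q_sa-1)\,ds$, and it is at most $0$ at a maximizer. This is the second assertion. Optimality under the scaling $w\mapsto tw$ gives $\sum_a(1-z_a)w_a=d$, which yields the first.
\end{proof}

\subsection{Volume approximation}

We will use the elementary identity
\begin{equation}\label{eq:conjugate}
\max_{x\ge0}\big(\ln(1+x)-\rho x\big)=
\begin{cases}\rho-1-\ln\rho&\text{if }0<\rho\le1\quad(\text{attained at }x=1/\rho-1),\\ 0&\text{if }\rho\ge1.\end{cases}
\end{equation}
Define $\rho_\gamma(s)=\frac{(1-\gamma)s}{\gamma(1-s)}$. For $\gamma<1$ it increases from $0$ to $1$ on $[0,\gamma]$, and direct integration gives
\[
\int_0^\gamma\rho_\gamma=-\frac{1-\gamma}{\gamma}\ln(1-\gamma)-(1-\gamma),\qquad\int_0^\gamma\ln\rho_\gamma=\ln(1-\gamma).
\]
Therefore
\begin{equation}\label{eq:constant}
\int_0^\gamma\big(\rho_\gamma-1-\ln\rho_\gamma\big)\,ds=-\frac{\ln(1-\gamma)}{\gamma}-1=2\ln\Gamma_\gamma .
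\end{equation}

\begin{lemma}[Volume approximation]\label{lem:rounding}
Let $z\in[0,1]^n$.
\begin{enumerate}
\item[(a)] For every $\gamma\in(0,1)$, we have $\ \frac1\gamma\int_0^\gamma V(S_s)\,ds\le F(z)+2d\ln\Gamma_\gamma$.
\item[(b)] If $L\ge1$ and $\|a\|\le re^{L/2}$ whenever $z_a<1$, then $\ \int_0^1V(S_s)\,ds\le F(z)+d\big(\ln L-1+\frac{2+\ln L}{L}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q_s$ from Proposition~\ref{prop:kkt} and put $R_s=\frac1{1-s}\int_s^1Q_t\,dt$. Since $Q_s$ is nonincreasing, so is $R_s$. Every $a\in A(S_s)$ has $z_a\le s$, and so
\[
a^\top R_sa\le a^\top R_{z_a}a\le1 .
\]
Thus $R_s$ is feasible for $V(S_s)$. Let
\[
q(s)=(\det Q_s)^{1/d},\qquad u(s)=\ln\Big(\frac1{1-s}\int_s^1q(t)\,dt\Big).
\]
The function $\det^{1/d}$ is concave on positive definite matrices, so $(\det R_s)^{1/d}\ge e^{u(s)}$. This gives
\begin{equation}\label{eq:Vu}
V(S_s)\le-d\,u(s).
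\end{equation}
The function $u$ is continuous, piecewise smooth, and constant near $s=1$. Put $x(s)=q(s)e^{-u(s)}-1$, which is nonnegative because $q$ is nonincreasing. Differentiating $u$, and using $\ln q=u+\ln(1+x)$, we get
\begin{equation}\label{eq:ode}
u'(s)=-\frac{x(s)}{1-s},\qquad-\frac{F(z)}d=\int_0^1u+\int_0^1\ln(1+x).
\end{equation}

\emph{Part (a).} Write $u(s)=u(0)+\int_0^su'$ and exchange the order of integration. This gives
\[
\int_0^1u-\frac1\gamma\int_0^\gamma u=\int_0^1\big[(1-s)-(1-s/\gamma)_+\big]u'(s)\,ds=-\int_0^\gamma\rho_\gamma x-\int_\gamma^1x .
\]
Combining this with~\eqref{eq:Vu} and~\eqref{eq:ode},
\begin{equation}\label{eq:functional}
\frac1d\Big(\frac1\gamma\int_0^\gamma V(S_s)\,ds-F(z)\Big)\le\int_0^\gamma\big(\ln(1+x)-\rho_\gamma x\big)+\int_\gamma^1\big(\ln(1+x)-x\big).
\end{equation}
By~\eqref{eq:conjugate} and~\eqref{eq:constant}, the right-hand side is at most $2\ln\Gamma_\gamma$.

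\emph{Part (b).} Let $u_0=-2\ln r-L$. The ball of radius $re^{L/2}$ contains $A(S_s)$ for $s<1$, so $V(S_s)\le-d\max\{u(s),u_0\}$. By~\eqref{eq:ode},
\[
\frac1d\Big(\int_0^1V(S_s)\,ds-F(z)\Big)\le\int_0^1\ln(1+x)-\int_0^1(u_0-u)_+ .
\]
Let $s_0=\inf\{s:u(s)<u_0\}$, with $s_0=1$ if there is no such $s$. Then
\[
\int_0^1(u_0-u)_+\ge\int_{s_0}^1\big(u(s_0)-u(s)\big)\,ds=\int_{s_0}^1x\ge\int_{s_0}^1\ln(1+x),
\]
so it remains to bound $\int_0^{s_0}\ln(1+x)$. By~\eqref{eq:floor} and~\eqref{eq:Vu} we have $u(0)\le u_0+L$. Hence $\int_0^{s_0}\frac{x}{1-s}=u(0)-u(s_0)\le L$. Using~\eqref{eq:conjugate} and substituting $t=1-s$,
\[
\int_0^{s_0}\ln(1+x)\le1+\int_0^{s_0}\Big(\ln(1+x)-\frac{x}{L(1-s)}\Big)\le1+\int_{1/L}^1\Big(\frac1{Lt}-1+\ln(Lt)\Big)dt .
\]
The last expression equals $\ln L-1+(2+\ln L)/L$.
\end{proof}

\subsection{Algorithmic guarantee}

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Random Threshold Ellipsoid}\end{center}
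\textbf{Input:} batches $X_1,\dots,X_n\subset\R^d$ and parameters $\alpha,\gamma,r$ (and $\beta$, if $\gamma=1$)\\
\textbf{Output:} a distribution over at most $n+1$ ellipsoids
\begin{enumerate}
\item For each input point $c$, translate $c$ to the origin and do the following.
\begin{enumerate}
\item If $\gamma=1$, add to~\eqref{eq:relaxation} the constraint $z_i=1$ for every batch containing a point of norm greater than $2\beta r$. Skip $c$ if the program becomes infeasible.
\item Solve~\eqref{eq:relaxation} to obtain $z$.
\item Record the distribution of $E(S_s)$, translated back, for $s$ uniform in $[0,\gamma)$.
\end{enumerate}
\item Return the recorded distribution with the least expected value of $\ell$.
\end{enumerate}
\end{tcolorbox}
\caption{The algorithm of Theorem~\ref{thm:algorithm}.}\label{fig:algorithm}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Consider the algorithm in Figure~\ref{fig:algorithm}. Batch $i$ can be missed only if $s<z_i$, which has probability at most $z_i/\gamma$. So every recorded distribution has expected miscoverage at most $\alpha/\gamma$. By~\eqref{eq:floor}, $\ell_r=\ell$ on its support.

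Since $\alpha<1$, some input point $c$ lies in $E^\star$. Consider the iteration for this $c$, and let $E'\supseteq E^\star$ be given by Lemma~\ref{lem:center}. The ellipsoid $E'$ contains a ball of radius $r$. By symmetry and convexity it contains the ball of radius $r$ about the origin, and hence it contains $X_0$.

Let $z^\star$ be the indicator vector of the batches missed by $E^\star$. It is feasible. This remains true when $\gamma=1$, because then $E^\star$ has diameter at most $2\beta r$. By Proposition~\ref{prop:convex},
\[
F(z)\le F(z^\star)\le2d\,\ell(E')\le2d\,(\ell(E^\star)+\delta_d).
\]
For $\gamma<1$, Lemma~\ref{lem:rounding}(a) now gives $\E[\ell(E(S_s))]\le\ell(E^\star)+\delta_d+\ln\Gamma_\gamma$. For $\gamma=1$, apply Lemma~\ref{lem:rounding}(b) with $L=2\ln(2\beta)$.

Evaluating $F(z)$ and computing $E(S)$ are log-determinant programs of polynomial size. The bounded convex function $F$ can therefore be minimized in polynomial time by the ellipsoid method~\cite{GLS88}. As in~\cite{GSSV25b}, we treat convex programs as solved exactly. Lemma~\ref{lem:rounding} holds for every $z$, so finite precision only adds an arbitrarily small term to $\ln\Gamma$.
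\end{proof}

The theorem also yields a single ellipsoid when coverage is priced rather than constrained.

\begin{corollary}[Penalized version]
Given $\lambda\ge0$, $\gamma\in(0,1)$ and $r>0$, one can find in polynomial time an ellipsoid $\widehat E$ such that, for every ellipsoid $E$ with semi-axes at least $r$,
\[
\ell_r(\widehat E)+\gamma\lambda\mis(\widehat E)\le\ell(E)+\lambda\mis(E)+\ln\Gamma_\gamma+\delta_d .
\]
\end{corollary}

\begin{proof}
Run the algorithm for $\alpha=0,\frac1n,\dots,\frac{n-1}n$. Among all ellipsoids produced and one ball of radius $r$, return the one minimizing the left-hand side. If $\mis(E)<1$, the inequality holds in expectation for the run with $\alpha=\mis(E)$. Otherwise it holds for the ball.
\end{proof}

\section{Computational Intractability}\label{sec:hardness}

Both reductions start from the following lemma, which is proved in Appendix~\ref{app:hyper}.

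\begin{lemma}[cf.~\cite{GL18}]\label{lem:hyper}
For all rational $p,\eps\in(0,1)$ there are constants $k$ and $\eta>0$ with the following property. Given a nonempty multiset $\calH$ of probability distributions on $[N]$, each with support of size at most $k$, it is NP-hard to distinguish:
\begin{itemize}
\item YES: some $T\subseteq[N]$ with $|T|=pN$ has $\mu(T)\le p+\eps$ for every $\mu\in\calH$.
\item NO: for every $B\subseteq[N]$ with $|B|\ge\eps N$, at least an $\eta$ fraction of the members of $\calH$ are supported inside $B$.
\end{itemize}
Moreover, $N$ may be assumed larger than any given constant.
\end{lemma}

They produce gaps of the following form.

\begin{fact}\label{fact:gap}
Fix constants $\alpha,\beta,\Delta,P,\zeta$ with $P>0$, and let $r=1/\beta$. Suppose it is NP-hard to distinguish:
\begin{itemize}
\item YES: some $E^\star$ with semi-axes in $[r,1]$ has $\mis(E^\star)\le\alpha$ and $2\ell(E^\star)=-\Delta$.
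\item NO: every ellipsoid $E$ satisfies
\begin{equation}\label{eq:no}
2\ell_r(E)\ge-P\cdot\frac{\mis(E)}{\alpha}-\zeta .
\end{equation}
\end{itemize}
Then it is NP-hard to be $(\Gamma,\gamma)$-competitive on average whenever $2\ln\Gamma<\Delta-P/\gamma-\zeta$.
\end{fact}

\begin{proof}
In the YES case a competitive output has $\E[\mis]\le\alpha/\gamma$ and $2\E[\ell_r]\le-\Delta+2\ln\Gamma$. In the NO case, averaging~\eqref{eq:no} shows that $\E[\mis]\le\alpha/\gamma$ forces $2\E[\ell_r]\ge-P/\gamma-\zeta$. Evaluating the two expectations distinguishes the cases.
\end{proof}

For a distribution $\mu$ on the coordinates and $m>0$, define the set of \emph{guard points}
\[
G(\mu,m)=\Big\{\sum_i\sigma_i\sqrt{\mu_i/m}\;e_i:\ \sigma_i\in\{-1,1\}\Big\}.
\]
The average of $a^\top Qa$ over $a\in G(\mu,m)$ is $\frac1m\sum_i\mu_iQ_{ii}$. Hence
\begin{equation}\label{eq:guard}
G(\mu,m)\subseteq\{x:x^\top Qx\le1\}\quad\Longrightarrow\quad\sum_i\mu_iQ_{ii}\le m,
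\end{equation}
and the converse holds when $Q$ is diagonal.

We describe instances by assigning masses to observations. The masses are rational with a polynomially bounded common denominator, so they can be realized by repetition. Irrational coordinates can be rounded towards zero with an arbitrarily small constant relative error. This preserves completeness, because the YES ellipsoids are origin-centered and axis-parallel. It changes each threshold in the soundness proofs by a factor arbitrarily close to $1$, so we suppress it.

\subsection{Nearly round ellipsoids}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
We prove the stronger statement that the factor $\Gamma=\min\{\beta,2\}^{\gamma/9}$ is NP-hard on average. Assume first that $\beta\in(1,2]$ is rational. Take an instance $\calH$ of Lemma~\ref{lem:hyper}, with $p,\eps$ to be chosen, and put
\[
d=N,\qquad r=1/\beta,\qquad m=1+(p+\eps)(\beta^2-1).
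\]
Assume $\alpha\le p/4$. The data set has four parts.
\begin{enumerate}
\item \emph{Test points} $e_1,\dots,e_d$, which share mass $\alpha/p$ equally.
\item \emph{Guard points}, of total mass $1/4$. This is split equally among $\mu\in\calH$, and then equally within $G(\mu,m)$.
\item \emph{Floor points} $r\sigma/\sqrt d$, which share mass $1/4$ equally. Here $\sigma$ ranges over a $4$-wise independent family of $O(d^2)$ unbiased vectors in $\{-1,1\}^d$~\cite{ABI86}.
\item The origin, which has the remaining mass of at least $1/4$.
\end{enumerate}
We verify the hypothesis of Fact~\ref{fact:gap} with
\[
\Delta=2p\ln\beta,\qquad P=p\ln m,\qquad\zeta=\eps\ln(8/\eps)+\eps .
\]
We may assume that $2\delta_d\le\eps$.

\paragraph{Completeness.} Let $Q^\star$ be diagonal, with entry $\beta^2$ on $T$ and $1$ elsewhere. Its ellipsoid $E^\star$ has semi-axes in $\{r,1\}$ and $2\ell(E^\star)=-\Delta$. It contains the origin and the floor points. It contains the guard points because
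\[
\sum_i\mu_iQ^\star_{ii}=1+\mu(T)(\beta^2-1)\le m .
\]
So it misses only the test points $e_i$ with $i\in T$, and their mass is $\alpha$.

\paragraph{Soundness.} Put $\eta'=\frac14\min\{\eta2^{-k},\frac1{12}\}$ and $\alpha_0=\min\{p/4,\ P\eta'/(2\ln\beta)\}$. If $\mis(E)\ge\eta'$, then $P\mis(E)/\alpha\ge2\ln\beta$, and~\eqref{eq:no} holds because $\ell_r\ge-\ln\beta$.

Suppose instead that $\mis(E)<\eta'$. Then $E$ contains the origin. Let $E'=\{x:x^\top Qx\le1\}\supseteq E$ be given by Lemma~\ref{lem:center}. We bound the diagonal of $Q$ in three steps.

First, the set $B=\{i:Q_{ii}>m\}$ has size less than $\eps d$. Otherwise an $\eta$ fraction of the members of $\calH$ are supported in $B$. By~\eqref{eq:guard}, $E'$ misses one of the at most $2^k$ guard points of each. The missed mass is then at least $\frac14\eta2^{-k}\ge\eta'$, a contradiction.

Second, $\tr Q\le8d$. Indeed, by $4$-wise independence the nonnegative variable $Y=\sigma^\top Q\sigma$ satisfies
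\[
\E[Y]=\tr Q,\qquad\E[Y^2]=(\tr Q)^2+2\sum_{i\ne j}Q_{ij}^2\le3(\tr Q)^2 .
\]
By the Paley--Zygmund inequality, $Y>\frac12\tr Q$ with probability at least $\frac1{12}$. If $\tr Q>8d\ge2\beta^2d$, all the corresponding floor points are missed. Their mass is at least $\frac1{48}\ge\eta'$, again a contradiction.

Third, every $i$ with $Q_{ii}>1$ gives a missed test point. So at most a $p\mis(E)/\alpha$ fraction of the diagonal entries exceed $1$.

Let $\tau=|B|/d$. By concavity of the logarithm, $\frac1d\sum_{i\in B}\ln Q_{ii}\le\tau\ln(8/\tau)\le\eps\ln(8/\eps)$. Hadamard's inequality now gives
\[
-2\ell(E')=\frac1d\ln\det Q\le\frac1d\sum_i\ln Q_{ii}\le\frac{p\mis(E)}{\alpha}\ln m+\eps\ln\frac8\eps .
\]
Since $\ell_r(E)\ge\ell(E')-\delta_d$, this proves~\eqref{eq:no}.

\paragraph{Choice of parameters.} We have $P\le p(p+\eps)(\beta^2-1)$. Let $p$ approach $\gamma\ln\beta/(\beta^2-1)$, which lies in $(0,\frac12)$, and let $\eps\to0$. The resulting lower bound on $\Delta-P/\gamma-\zeta$ tends to
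\[
\frac{\gamma\ln^2\beta}{\beta^2-1}\ \ge\ \frac{\ln2}{3}\,\gamma\ln\beta\ >\ \frac29\,\gamma\ln\beta ,
\]
where we used that $\ln\beta/(\beta^2-1)$ is decreasing. By Fact~\ref{fact:gap}, the factor $\Gamma=\beta^{\gamma/9}$ is NP-hard.

For general $\beta>1$, apply the construction to a rational $\beta'\le\min\{\beta,2\}$. Since the last inequality is strict, $\beta'$ can be taken close enough to $\min\{\beta,2\}$ to give the stated factor.
\end{proof}

\subsection{The exact threshold for batches}

The next proposition turns the first integral in the rounding bound~\eqref{eq:functional} into a hardness factor.

\begin{proposition}\label{prop:tree}
Let $\gamma\in(0,1]$ and $\bar s\in(0,1)$. Let $x:[0,\bar s]\to(0,\infty)$ be continuous, and let $\beta>1$ be rational. Suppose that
\[
\beta^2>(1+\max x)\exp\Big(\int_0^{\bar s}\frac{x(s)}{1-s}\,ds\Big)\qquad\text{and}\qquad2\ln\Gamma<\int_0^{\bar s}\big(\ln(1+x)-\rho_\gamma x\big)\,ds .
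\]
Then, for all sufficiently small constants $\alpha$, it is NP-hard on batch inputs to be $(\Gamma,\gamma)$-competitive on average against ellipsoids with semi-axes in $[r,\beta r]$, where $r=1/\beta$.
\end{proposition}

We need a product version of Lemma~\ref{lem:hyper}. Let $\calH_0$ consist of the unique distribution on the one-element set $[N]^0$. A member of $\calH_{l+1}$ is specified by $\mu\in\calH$ and a choice of $\nu^{(i)}\in\calH_l$ for each $i$ in the support of $\mu$. It is the distribution on $[N]^{l+1}$ that draws the first symbol $i$ from $\mu$ and the remaining symbols from $\nu^{(i)}$. For constant $l$, the family $\calH_l$ has polynomial size, and its members have support of size at most $k^l$.

\begin{claim}\label{clm:product}
In the NO case, every $B\subseteq[N]^l$ of density greater than $l\eps$ contains the support of a member of $\calH_l$.
\end{claim}

\begin{proof}
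This is clear for $l=0$. Let $B\subseteq[N]^{l+1}$ have density greater than $(l+1)\eps$. Then for at least an $\eps$ fraction of $i\in[N]$, the set $\{y:iy\in B\}$ has density greater than $l\eps$. Choose $\mu\in\calH$ supported on such $i$, and choose each $\nu^{(i)}$ by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $p$ be a small rational and $\eps=p^3$, and take an instance of Lemma~\ref{lem:hyper}. Put $s_j=1-(1-p)^j$, and let $J=O(1/p)$ be the largest integer with $s_J\le\bar s$. For $1\le j\le J$, choose a positive rational $x_j$ within $p$ of $x(s_j)$, and define
\[
\psi_j=(p+\eps)x_j,\qquad m_J=1,\qquad m_{j-1}=e^{\psi_j}m_j,\qquad Z_j=(1+x_j)m_j .
\]
Since $p=(s_j-s_{j-1})/(1-s_{j-1})$, the sum $\ln m_0=\sum_j\psi_j$ converges to $\int_0^{\bar s}\frac{x}{1-s}$ as $p\to0$. So for small $p$ we have $1\le Z_j\le\beta^2$ for all $j$. Fix a rational $\psi_0\ge2\ln\beta$, and set
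\[
\Delta=\sum_{j=1}^J(s_j-s_{j-1})\ln Z_j,\qquad P=\sum_{j=1}^J\psi_js_j,\qquad\zeta=2J(J+1)\eps\ln\beta+\eps .
\]

Consider the tree whose nodes at depth $j$ are the strings $v\in[N]^j$, for $0\le j\le J$. The coordinates of our space are its $d=N^J$ leaves, and we may assume $2\delta_d\le\eps$. For $v$ at depth $j$, view each $\nu\in\calH_{J-j}$ as a distribution on the leaves below $v$, and form the batch
\[
X_v=\bigcup_{\nu\in\calH_{J-j}}G(\nu,m_j),\qquad\text{with mass }\ \frac\alpha P\,\psi_jN^{-j}.
\]
To the batch of the root, add the origin and the points $re_y$ for all leaves $y$. For small $\alpha$ the masses sum to less than $1$, and the remainder goes to the batch $\{0\}$. We verify the hypothesis of Fact~\ref{fact:gap}.

\paragraph{Completeness.} Call a node \emph{clean} if none of its symbols lies in $T$. Define a diagonal matrix $Q^\star$ as follows. A clean leaf gets the entry $1$. Any other leaf gets $Z_j$, where $j$ is the first position at which its symbol lies in $T$. The corresponding ellipsoid $E^\star$ has semi-axes in $[r,1]$ and $2\ell(E^\star)=-\Delta$.

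We claim that for a clean node at depth $j$, every $\nu\in\calH_{J-j}$ gives the diagonal of $Q^\star$ an average of at most $m_j$. This holds at depth $J$. Assume it at depth $j$, and consider a clean node $v$ at depth $j-1$. If $i\in T$, all leaves below $vi$ have entry $Z_j$. Otherwise $vi$ is clean. So if $\mu$ is the distribution of the first symbol, the average is at most
\[
\mu(T)Z_j+(1-\mu(T))m_j=m_j\big(1+\mu(T)x_j\big)\le m_j(1+\psi_j)\le m_{j-1}.
\]
This proves the claim, so $E^\star$ contains the batch of every clean node, including the extra points at the root. The fraction of nodes at depth $j$ that are not clean is $s_j$. Hence $\mis(E^\star)\le\frac\alpha P\sum_j\psi_js_j=\alpha$.

\paragraph{Soundness.} If $E$ misses the root batch, then $P\mis(E)/\alpha\ge\psi_0\ge2\ln\beta$, and~\eqref{eq:no} holds. Otherwise $E$ contains the origin. Let $E'=\{x:x^\top Qx\le1\}\supseteq E$ be given by Lemma~\ref{lem:center}. The points $re_y$ force $Q_{yy}\le\beta^2$ for all leaves $y$.

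Call a node $v$ \emph{covered} if $X_v\subseteq E$, and count a leaf among its own ancestors. Call a leaf $y$ \emph{bad} if $Q_{yy}>m_j$ for the depth $j$ of some covered ancestor. By~\eqref{eq:guard} and Claim~\ref{clm:product}, each covered node makes at most a $J\eps$ fraction of the leaves below it bad. So at most a $J(J+1)\eps$ fraction of all leaves are bad.

Suppose $y$ is not bad, and let $j$ be the depth of its deepest covered ancestor. Then
\[
\ln Q_{yy}\le\ln m_j=\sum_{l>j}\psi_l\le\sum_{l=1}^J\psi_l\cdot\mathbf 1[\text{the ancestor of $y$ at depth $l$ is not covered}].
\]
The right-hand side is nonnegative, and its average over all leaves is $P\mis(E)/\alpha$. By Hadamard's inequality,
\[
-2\ell(E')\le\frac1d\sum_y\ln Q_{yy}\le P\cdot\frac{\mis(E)}{\alpha}+2J(J+1)\eps\ln\beta .
\]
Since $\ell_r(E)\ge\ell(E')-\delta_d$, this proves~\eqref{eq:no}.

\paragraph{The gap.} Exchanging sums gives $\sum_j(s_j-s_{j-1})\ln m_j=\sum_j\psi_js_{j-1}$. Therefore
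\[
\Delta-\frac P\gamma=\sum_{j=1}^J(s_j-s_{j-1})\Big[\ln(1+x_j)-(1+p^2)\,x_j\,\frac{s_j/\gamma-s_{j-1}}{1-s_{j-1}}\Big].
\]
As $p\to0$, this converges to $\int_0^{\bar s}(\ln(1+x)-\rho_\gamma x)$, while $\zeta=O(p)$. So Fact~\ref{fact:gap} applies for a sufficiently small constant $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batches}]
For (a), take $\bar s<\gamma$ and $x(s)=\min\{K,\ 1/\rho_\gamma(s)-1\}$, with $x(0)=K$. Let $\bar s\to\gamma$ and $K\to\infty$. By~\eqref{eq:conjugate}, \eqref{eq:constant} and monotone convergence, the integral $\int_0^{\bar s}(\ln(1+x)-\rho_\gamma x)$ increases to $2\ln\Gamma_\gamma$. Fix $\bar s$ and $K$ for which it exceeds $2\ln\Gamma$, and apply Proposition~\ref{prop:tree} with a large enough $\beta$.

For (b), we may assume that $\beta$ is rational, after decreasing it slightly. Here $\rho_1=0$. Take
\[
L=2\ln\beta-\ln(1+2\ln\beta),\qquad x(s)=L(1-s).
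\]
For every $\bar s<1$, the first condition of Proposition~\ref{prop:tree} holds because $(1+L)e^{L\bar s}<(1+2\ln\beta)e^L=\beta^2$. Also,
\[
\int_0^1\ln\big(1+L(1-s)\big)\,ds>\int_0^1\ln(Lt)\,dt=\ln L-1 .
\]
So for $\bar s$ close to $1$, the second condition holds with $\Gamma=\sqrt{L/e}=(1-o(1))\sqrt{(2/e)\ln\beta}$.
\end{proof}

\begin{thebibliography}{GKMV26}

\bibitem[ABI86]{ABI86} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7(4), 1986.

\bibitem[ALM$^+$98]{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem[Ber06]{Ber06} T.~Bernholt. Robust estimators are hard to compute. Technical Report 2005,52, Universit\"at Dortmund, 2006.

\bibitem[BGS98]{BGS98} M.~Bellare, O.~Goldreich, and M.~Sudan. Free bits, PCPs, and nonapproximability: towards tight results. \emph{SIAM J. Comput.}, 27(3), 1998.

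\bibitem[Fei98]{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem[GKMV26]{GKMV26} S.~Gollapudi, K.~Kollias, K.~Munagala, and A.~Vijayaraghavan. Compact conformal subgraphs. arXiv:2602.07530, 2026.

\bibitem[GL18]{GL18} V.~Guruswami and E.~Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. \emph{Combinatorica}, 38, 2018. ECCC TR14-043.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GSSV25a]{GSSV25a} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. In \emph{COLT}, 2025. arXiv:2504.02723.

\bibitem[GSSV25b]{GSSV25b} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

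\bibitem[GT08]{GT08} J.~Gotoh and A.~Takeda. Conditional minimum volume ellipsoid with application to multiclass discrimination. \emph{Comput. Optim. Appl.}, 41, 2008.

\bibitem[HKPS05]{HKPS05} A.~Hayrapetyan, D.~Kempe, M.~P\'al, and Z.~Svitkina. Unbalanced graph cuts. In \emph{ESA}, 2005.

\bibitem[HM13]{HM13} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. In \emph{COLT}, 2013.

\bibitem[Kha95]{Kha95} L.~Khachiyan. On the complexity of approximating extremal determinants in matrices. \emph{J. Complexity}, 11(1), 1995.

\bibitem[Lov83]{Lov83} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem[NS16]{NS16} A.~Nikolov and M.~Singh. Maximizing determinants under partition constraints. In \emph{STOC}, 2016.

\bibitem[Raz98]{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

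\bibitem[Rou85]{Rou85} P.~Rousseeuw. Multivariate estimation with high breakdown point. In \emph{Mathematical Statistics and Applications, Vol.~B}, 1985.

\bibitem[Tod16]{Tod16} M.~J. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.

\bibitem[Zha26]{Zha26} X.~Zhang. Tail-aware geometry learning for conformal ellipsoids. arXiv:2609.27221, 2026.

\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:hardness}}\label{app:hyper}

A Label Cover instance is a biregular bipartite graph on $U\cup W$, with a map $\pi_{uw}:[R]\to[R']$ on each edge. A labeling gives each $w\in W$ a label in $[R]$ and each $u\in U$ a label in $[R']$. It satisfies the edge $uw$ if $\pi_{uw}$ sends the label of $w$ to the label of $u$. For every $\delta>0$ there are constants $R,R'$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges~\cite{ALMSS98,Raz98,Fei98}. By taking disjoint copies, we may assume that $W$ is large.

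\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Choose a positive integer $b$ such that $pb$ is an integer, and set
\[
t=\lceil2/\eps\rceil,\qquad D=2/\eps^3,\qquad\delta=(\eps/2)^t/(tD)^2 .
\]
Given a Label Cover instance with this $\delta$, the ground set is $W\times[b]^R$. For a nonempty $C\subseteq[b]^R$, define its \emph{list}
\[
\Lambda(C)=\Big\{i\in[R]:\ \Pr_{y\in C}[y_i\le pb]>p+\eps/2\Big\}.
\]
Under the uniform measure on $[b]^R$, the functions $\mathbf 1[y_i\le pb]-p$ are orthogonal and have squared norm at most $1/4$. Suppose $C$ has density $\phi$. For each $i\in\Lambda(C)$, the $i$th function has inner product greater than $\phi\eps/2$ with $\mathbf 1_C$. Bessel's inequality gives $|\Lambda(C)|\,\phi^2\eps^2\le\phi$. In particular, $|\Lambda(C)|\le D$ whenever $\phi\ge\eps/2$.

A \emph{star} is a vertex $u\in U$ with a sequence $w_1,\dots,w_t$ of its neighbors, repetitions allowed. Consider every star, and every choice of nonempty $C_1,\dots,C_t\subseteq[b]^R$ for which the projected lists $\pi_{uw_j}(\Lambda(C_j))$ are pairwise disjoint. For each, add to $\calH$ the distribution that picks $j\in[t]$ uniformly and then a uniform element of $\{w_j\}\times C_j$.

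The supports have size at most $k=tb^R$. Each star contributes at most $2^k$ distributions, so the construction takes polynomial time. Each star contributes at least one, because $\Lambda([b]^R)=\emptyset$.

\paragraph{Completeness.} Let $\lambda$ be a satisfying labeling, and put $T=\{(w,y):y_{\lambda(w)}\le pb\}$. This set has density $p$. Consider any $\mu\in\calH$. All the labels $\lambda(w_j)$ project to $\lambda(u)$, so by disjointness at most one $j$ has $\lambda(w_j)\in\Lambda(C_j)$. Hence $\mu(T)\le p+\eps/2+1/t\le p+\eps$.

\paragraph{Soundness.} Let $B$ have density at least $\eps$, and write $B_w=\{y:(w,y)\in B\}$. Call $w$ \emph{heavy} if $B_w$ has density at least $\eps/2$. At least an $\eps/2$ fraction of $W$ is heavy. By biregularity and Jensen's inequality, all of $w_1,\dots,w_t$ are heavy in a uniformly random star with probability at least $(\eps/2)^t$.

Let $\xi$ be the probability that $w_1,w_2$ are heavy and that $\pi_{uw_1}(\Lambda(B_{w_1}))$ meets $\pi_{uw_2}(\Lambda(B_{w_2}))$. Consider the following random labeling. Each heavy $w$ takes a uniform element of $\Lambda(B_w)$. Independently, each $u$ picks a uniform neighbor $w'$ and takes the projection of a fresh uniform element of $\Lambda(B_{w'})$. Labels left undefined are arbitrary. In expectation this satisfies at least a $\xi/D^2$ fraction of the edges, so $\xi\le\delta D^2$.

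By a union bound over the at most $t^2/2$ pairs, at least a $\frac12(\eps/2)^t$ fraction of the stars have all $w_j$ heavy and pairwise disjoint projected lists. For each such star, the choice $C_j=B_{w_j}$ gives a member of $\calH$ supported inside $B$. So we may take $\eta=2^{-k-1}(\eps/2)^t$.
\end{proof}

\end{document}
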